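# Quadratics Are Already the Worst Case for Nonsmooth Nonconvex Stochastic Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove lower bounds for finite-sum and online nonconvex optimization with a convex regularizer. The algorithm SSRGD of Li and Li (2022) is known to be optimal for general smooth losses. Without a regularizer, its rates improve polynomially when the losses are quadratic. We show that this improvement disappears under known linear constraints. First, every randomized algorithm needs $\Omega(\sqrt n L\Delta/\epsilon^2)$ gradients to find an $\epsilon$-stationary point of an average of $n$ individually $L$-smooth quadratics over the nonnegative orthant or a box. The same bound holds for the $\ell_1$ penalty and losses whose derivatives of all orders are Lipschitz. Then, we prove an $\Omega(\sigma L\Delta/\epsilon^3)$ bound for online quadratic programming over a polytope. Finally, we prove an $\Omega(\sqrt n\kappa\log(\Delta/\epsilon))$ bound for quadratics over a product of simplices under the Polyak-Łojasiewicz (PL) condition. All of these bounds are tight up to absolute constants.

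## 1 Introduction

Many learning problems combine a simple loss with a simple constraint or penalty. They have the form

$$\min_{x\in\mathbb R^d}\ \Phi(x):=f(x)+h(x),\tag{1}$$

where $f$ is smooth and possibly nonconvex, and $h$ is closed and convex. In the *finite-sum* case $f=\frac1n\sum_{i=1}^nf_i$. In the *online* case $f=\mathbb E_i f_i$, and the index $i$ is sampled from a distribution.

Let $L$ be the smoothness constant, $\Delta$ the initial gap and $\sigma$ the noise level. Li and Li (2022, Theorem 6) showed that SSRGD finds an $\epsilon$-stationary point of (1) with $O(n+\sqrt nL\Delta/\epsilon^2)$ component gradients. In the online case with $\sigma\ge\epsilon$, it uses $O(\sigma^2/\epsilon^2+\sigma L\Delta/\epsilon^3)$.

Matching lower bounds under average smoothness are due to Fang et al. (2018), Li et al. (2021) and Arjevani et al. (2023). Peng et al. (2026) proved the finite-sum bound for individually smooth components and all randomized algorithms. These works take $h\equiv0$ and place the difficulty in a non-quadratic loss.

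When $h\equiv0$, more regular losses are easier. Lipschitz Hessians allow the rate $\widetilde O(n\epsilon^{-3/2}+n^{3/4}\epsilon^{-7/4})$ (Agarwal et al., 2017), and $\sqrt n/\epsilon^2$ then remains optimal only at low accuracy (Zhou, 2026). A quadratic that is bounded below is convex, so it is easier still.

Composite problems often have such regular losses. For example, nonnegative PCA, the test problem of Reddi et al. (2016), has quadratic components. This leads to our question: *can SSRGD be improved when every component is quadratic and $h$ is a standard regularizer known to the algorithm?*

The closest result is that of Hamaguchi et al. (2026). They proved that *deterministic* methods need $\Omega(\epsilon^{-2})$ gradients of a *single* quadratic over a known polytope. This leaves open the power of randomization, on which SSRGD relies, and the dependence on $n$ and $\sigma$. In a different model, Fearnley et al. (2023) proved that computing a high-accuracy KKT point of an explicitly given quadratic over a box is CLS-complete.

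## 2 Our Contributions

We answer the question negatively in the finite-sum, online and PL settings. Table 1 summarizes the results.

**Table 1:** Gradient complexity, in the parameter ranges of Theorems 3, 5 and 6.

| Setting | Quadratics with $h\equiv0$ (upper bound) | Quadratics with constraints (this paper) | Constraint set |
|---|---|---|---|
| Finite-sum | $\widetilde O(n+n^{3/4}\sqrt{L\Delta}/\epsilon)$ | $\Theta(\sqrt nL\Delta/\epsilon^2)$ | orthant or box |
| Online | $\widetilde O(\sigma^2/\epsilon^2+\sqrt{L\Delta}/\epsilon)$ | $\Theta(\sigma L\Delta/\epsilon^3)$ | explicit polytope |
| PL | $\widetilde O(n+n^{3/4}\sqrt\kappa)$ | $\Theta(\sqrt n\kappa\log\frac\Delta\epsilon)$ | product of simplices |

The second column follows from Allen-Zhu (2018), after regularization, and from Foster et al. (2019). The upper bounds in the third column are attained by SSRGD, with restarts in the last row.

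### 2.1 Nonsmooth nonconvex optimization

1. Theorem 3 gives the full factor $\sqrt n$ with individually smooth quadratics. Already for $n=1$, it extends the gradient lower bound of Hamaguchi et al. (2026) to randomized algorithms, using only the constraint $x\ge0$.
2. Theorem 4 shows that an $\ell_1$ penalty removes the benefit of higher-order smoothness, however small $\epsilon$ is.
3. Theorem 5 shows that online quadratic programming has the same $\epsilon^{-3}$ complexity as the general online problem.

### 2.2 PL setting

For $h\equiv0$, tight PL lower bounds were proved by Yue et al. (2023), Bai et al. (2024) and Peng et al. (2026). For large $\kappa$ their instances are necessarily non-quadratic. Theorem 6 obtains the same rate with quadratics, borrowing their device of geometrically decreasing scales.

### 2.3 Comparison with earlier techniques

Following Carmon et al. (2020), we hide a chain of directions that must be found in order. As in Peng et al. (2026), each component carries a signal of relative strength $n^{-1/2}$ about each direction. Those constructions conceal later directions behind gates that vanish on an open set. A nonzero quadratic cannot do this.

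We instead make the directions sparse and cover them with Gaussian matrices. These matrices dominate the signal in spectral norm, so the chain is hidden from matrix-vector queries. Their effect is negligible on nonnegative vectors of bounded mass, so the chain still determines the stationary points.

Spiked matrices and truncated likelihood ratios were used for query lower bounds by Simchowitz et al. (2018). Celentano et al. (2020) proved that first-order methods stall in sparse PCA, asymptotically and for a fixed number of iterations. Our Lemma 2 is a nonasymptotic result of this kind for a chain of spikes, and it bounds the speed at which the chain can be followed.

### 2.4 Organization

Section 3 gives the definitions and Section 4 constructs the chain. Sections 5 and 6 state the lower bounds. The proofs are in the appendix.

## 3 Preliminaries

We write $\|\cdot\|$ for the Euclidean or spectral norm, $P_V$ for the orthogonal projection onto $V$, and $\Phi^*=\inf\Phi$. The letters $c,C$ denote positive absolute constants. For $0<\eta\le1/L$, define

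$$x^+=\mathrm{prox}_{\eta h}(x-\eta\nabla f(x)),\qquad \mathcal G_\eta(x)=\frac{x-x^+}{\eta},\qquad \mathrm{res}(x)=\mathrm{dist}(0,\nabla f(x)+\partial h(x)).$$

Since $\mathcal G_\eta(x)-\nabla f(x)\in\partial h(x^+)$, an $L$-smooth $f$ satisfies

$$\mathrm{res}(x^+)\le2\|\mathcal G_\eta(x)\|,\qquad\|x-x^+\|\le\|\mathcal G_\eta(x)\|/L.\tag{2}$$

**Definition 1.** A stochastic first-order oracle (SFO) call takes an index $i$ and any $x\in\mathbb R^d$, and returns $(f_i(x),\nabla f_i(x))$. An algorithm knows $h$, the initial point $x_0$ and all parameters. It chooses its calls and its output $\widehat x$ as measurable functions of earlier answers and its own randomness.

Thus proximal steps are free and queries may be infeasible. This oracle can simulate online sampling with arbitrary reuse of samples.

**Definition 2.** An output *fails* if $\|\mathcal G_\eta(\widehat x)\|>2\epsilon$ for every $\eta\in(0,1/L]$. In the PL setting, it fails if $\Phi(\widehat x)-\Phi^*\ge2\epsilon$. A class *requires $N$ calls* if there are $d,h,x_0$ such that every algorithm making fewer than $N$ calls fails with probability at least $0.9$ on some instance of the class with $\Phi(x_0)-\Phi^*\le\Delta$.

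Such an algorithm has expected error greater than $\epsilon$, so it does not meet the criteria of Li and Li (2022).

**Assumption 1 (Quadratic components).** Each $f_i$ is a polynomial of degree at most two, with $\|\nabla^2f_i\|\le L$.

**Assumption 2 (Bounded noise).** $\|\nabla f_i(x)-\nabla f(x)\|\le\sigma$ for all $i$ and all $x\in\mathrm{dom}\,h$.

Imposing this bound on all of $\mathbb R^d$ would force the quadratics to share one Hessian. The analysis of SSRGD uses it only at iterates, which lie in $\mathrm{dom}\,h$, so the upper bound is unaffected.

**Assumption 3 (PL condition).** $\mathrm{res}(x)^2\ge2\mu(\Phi(x)-\Phi^*)$ for all $x\in\mathrm{dom}\,h$. We write $\kappa=L/\mu$.

This is the usual subdifferential form of the condition (see Karimi et al., 2016). Li and Li (2022) use a stronger form, with $\|\mathcal G_\eta(x)\|$ on the left and $x$ ranging over $\mathbb R^d$, which excludes constraints. The two forms agree when $h\equiv0$.

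## 4 The Planted Chain

**Constants.** Let $\beta=10^{-4}$. Fix a perfect square $q$ so large that

$$\beta_1:=35\sqrt{\frac{1+\log q}{q}}\ \le\ 35\sqrt{\frac{1+\log\sqrt q}{\sqrt q}}\ \le\ \beta,\qquad576\beta_1^2\le\frac1{\sqrt q}.$$

Put $\theta=16/q$, so that $\sqrt\theta\le\beta$. We do not optimize constants.

**Blocks.** A point $x=(x_1,\dots,x_T)$ has $T\ge2$ blocks. Each block is a $k\times q$ array, regarded as a vector in $\mathbb R^D$ with $D=kq$. For a block $y$, let $s(y)\in\mathbb R^k$ be its vector of row sums, and define the norm

$$|y|=\Big(\sum_{r=1}^k\Big(\sum_{a=1}^q|y_{ra}|\Big)^2\Big)^{1/2}.$$

Then $\|y\|\le|y|$, and $|y|=\|s(y)\|$ when $y\ge0$.

A *pattern* is a block with exactly one nonzero entry in each row, equal to $1/\sqrt k$. Every pattern $v$ has $\|v\|=|v|=1$ and $s(v)=\mathbf e$, where $\mathbf e=(1,\dots,1)/\sqrt k$.

**Links.** Fix a public pattern $v_1$, and draw patterns $v_2,\dots,v_T$ independently and uniformly. Link $j\in\{2,\dots,T\}$ has a multiplicity $n_j\in\{1,n\}$ and consists of the matrices

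$$M_j^i=v_jv_{j-1}^\top+7\sqrt{n_j}\,G_j^i,\qquad i=1,\dots,n_j.$$

All entries of the $G_j^i$ are independent $N(0,1/D)$ variables. If $n_j=1$, we set $M_j^i=M_j^1$ for every $i\le n$. The average over $i$ is $M_j=v_jv_{j-1}^\top+W_j$, where $W_j$ has independent $N(0,49/D)$ entries.

Given weights $\omega_j>0$, define

$$Q_i(x)=\langle v_1,x_1\rangle+\sum_{j=2}^T\omega_j\,x_j^\top M_j^ix_{j-1},\qquad Q=\frac1n\sum_iQ_i .$$

Write $m_j=\langle v_j,x_j\rangle$ and $m_0=\omega_1=1$. Omitting terms that refer to nonexistent links,

$$\nabla_jQ(x)=\varphi_jv_j+\xi_j,\quad\varphi_j=\omega_jm_{j-1}+\omega_{j+1}m_{j+1},\quad\xi_j=\omega_jW_jx_{j-1}+\omega_{j+1}W_{j+1}^\top x_{j+1}.\tag{3}$$

Each of our hard components is a public function minus $Q_i$. Throughout, we take

$$k\ge CnT^2\log(2nT).\tag{4}$$

**Lemma 1 (Small noise).** With probability at least $0.95$, the following event $\mathcal E$ holds. For all $i,j$:

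1. $\|G_j^i\|\le3$ and $\|W_j\|\le21$. Hence $\|M_j^i\|\le22\sqrt n$ and $\|M_j\|\le22$.
2. $|y^\top W_jz|\le\beta_1|y||z|$ for all blocks $y,z$.
3. $|y^\top W_jz|\le\beta\|y\|\|z\|$ whenever $y$ and $z$ each have at most $\sqrt q\,k$ nonzero entries.

**Lemma 2 (Slow discovery).** Let $t_1=0$ and $t_j=t_{j-1}+\lceil\theta n_j\rceil$. Suppose a call $(i,x)$ returns $M_j^ix_{j-1}$ and $(M_j^i)^\top x_j$ for all $j$. For any algorithm, with probability at least $0.95$, the following holds for every $j\ge2$: each of the first $t_j$ query points $x$ satisfies

$$|\langle v_j,x_j\rangle|\le\beta\|x_j\|.$$

These products determine $Q_i(x)$ and $\nabla Q_i(x)$, so Lemma 2 applies to SFO calls.

## 5 Lower Bounds for Finding Stationary Points

### 5.1 Finite-sum case

**Theorem 3.** Let $n\ge1$, $L\Delta\ge C\sqrt n\,\epsilon^2$ and $U\in(0,\infty]$. Let $h$ be the indicator of $\{x\in\mathbb R^d:0\le x\le U\}$. Then the finite sums satisfying Assumption 1 require

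$$c\,\frac{\sqrt nL\Delta}{\epsilon^2}$$

SFO calls. The dimension is polynomial in $n$ and $L\Delta/\epsilon^2$, and in $1+\epsilon/(LU)$ if $U<\infty$.

**Remark.** In this range the additive $n$ in the bound of SSRGD is dominated, so the two bounds match. The theorem concerns gradient access to components of high rank. An oracle returning whole Hessians would reveal the instance in $n$ calls.

A quadratic plus $\lambda\|x\|_1$ is bounded below only if the quadratic is convex. For this regularizer we therefore add one smooth separable term, common to all components.

**Theorem 4.** Let $n\ge1$, $L\Delta\ge C\sqrt n\,\epsilon^2$ and $h=\lambda\|\cdot\|_1$ with $\lambda>0$. Consider finite sums of $L$-smooth $C^\infty$ functions such that, for every $p\ge2$, each $\nabla^pf_i$ is Lipschitz in Frobenius norm with constant $C_p(L/\sqrt n)^p\lambda^{1-p}$. For suitable constants $C_p$ depending only on $p$, this class requires $c\sqrt nL\Delta/\epsilon^2$ SFO calls.

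**Remark.** These Lipschitz constants do not depend on $\epsilon$. In particular, the instances satisfy the second- and third-order smoothness conditions of Li and Li (2022, Assumptions 5 and 7).

### 5.2 Online case

**Theorem 5.** Let $\sigma\ge\epsilon$ and $L\Delta\ge C\sigma\epsilon$. There is an explicit polytope with $O(d)$ constraints such that, when $h$ is its indicator, the online problems satisfying Assumptions 1 and 2 require

$$c\,\frac{\sigma L\Delta}{\epsilon^3}$$

SFO calls. The dimension is polynomial in $\sigma/\epsilon$ and $L\Delta/\epsilon^2$.

**Remark.** This does not follow by setting $n\approx\sigma^2/\epsilon^2$ in Theorem 3. The noise of a quadratic grows with $\|x\|$, so every completed link would add to it. We use a chain in which the noisy blocks switch off after use, while noiseless blocks record the progress.

## 6 Lower Bound under PL Condition

**Theorem 6.** Let $n\ge1$, $\kappa\ge C\sqrt n$ and $\Delta\ge C\epsilon$. There is a product of scaled simplices such that, when $h$ is its indicator, the finite sums satisfying Assumptions 1 and 3 require

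$$c\sqrt n\,\kappa\log\frac\Delta\epsilon$$

SFO calls. The dimension is polynomial in $\kappa$ and $\log(\Delta/\epsilon)$.

**Remark.** This bound is attained. Run SSRGD with $\eta=1/(2L)$, and with minibatch size and epoch length $\lceil\sqrt n\rceil$. After $t$ iterations forming whole epochs, its output satisfies $\mathbb E\|\mathcal G_\eta(\widehat x)\|^2\le4L(\Phi(x_0)-\Phi^*)/t$ (Li and Li, 2022, proof of Theorem 6). By (2) and Assumption 3, the expected gap at $\widehat x^+$ is at most half the initial gap once $t\ge16\kappa$. Restarting gives $O((n+\sqrt n\kappa)\log(\Delta/\epsilon))$ calls.

## Appendix A. Missing Proofs for Section 4

### A.1 Proof of Lemma 1

A $p\times p$ matrix of independent standard Gaussians has norm greater than $2\sqrt p+t$ with probability at most $e^{-t^2/2}$ (Davidson and Szarek, 2001). So item 1 fails with probability at most $T(n+1)e^{-D/2}$.

The matrix $W_j$ has at most $(eD/p)^{2p}$ submatrices of size $p\times p$. Take $t^2=6p\log(eD/p)$. Except with probability $e^{-p}$, all of these submatrices have norm at most

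$$35\sqrt{(p/D)\log(eD/p)}.$$

The choice $p=\sqrt q\,k$ gives item 3. The choice $p=k$ gives $|y^\top W_jz|\le\beta_1\|y\|\|z\|$ for $k$-sparse $y,z$.

Item 2 now follows from this fact:

$$\text{every block }y\text{ is a convex combination of }k\text{-sparse vectors of Euclidean norm }|y|.\tag{5}$$

To see (5), choose one entry in each nonzero row with probability proportional to its magnitude. Keep its sign, give it the $\ell_1$ norm of the row as its magnitude, and set the other entries to zero. The resulting random block has mean $y$ and norm $|y|$.

By (4), the total failure probability is at most $0.05$. $\square$

### A.2 Proof of Lemma 2

Fix the algorithm's randomness. By padding or truncating, assume it makes $N=t_T\le nT$ calls. Let $V_j(t)$ be the span of the $j$th blocks of its first $t$ queries. Call $(j,t)$ a *violation* if

$$j\ge2,\qquad 1\le t\le t_j,\qquad\|P_{V_j(t)}v_j\|^2>\theta .$$

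It suffices to show that a violation occurs with probability at most $0.05$.

**Step 1: Replacing matrices by messages.** Process the products one at a time. Consider one of the independent matrices, written $M=uw^\top+\tau G$. Let $Y$ and $X$ be the spans of the vectors already multiplied by $M$ and by $M^\top$, respectively.

Given the patterns and all previous answers, $P_{X^\perp}GP_{Y^\perp}$ is distributed as the same projection of a fresh Gaussian matrix, independently for distinct matrices. This follows by induction on the products, because orthogonal projections of an isotropic Gaussian are independent.

For a new product $My$, let $y'$ be $P_{Y^\perp}y$ normalized to unit length, or zero if this projection vanishes. Both $MP_Yy$ and $P_XMy'$ are determined by earlier answers. The remaining part $P_{X^\perp}My'$ has the conditional law of $P_{X^\perp}Z$, where

$$Z=\langle w,y'\rangle\,u+\tau g,\qquad g\sim N(0,I/D)\text{ fresh}.$$

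Call $Z$ a *message about $u$* with *coefficient* $\langle w,y'\rangle$. Products with $M^\top$ give messages about $w$ in the same way.

We may therefore generate the messages and reconstruct the answers from them. This preserves the joint law of the patterns and queries. Each call produces $2(T-1)$ messages

$$Z_p=\alpha_pv_{j(p)}+\tau_pg_p.$$

The index $j(p)$ is deterministic, and so is $\tau_p$, which is $7$ times the square root of the link's multiplicity. The coefficient $\alpha_p\in[-1,1]$ is a function of the patterns and earlier messages.

**Step 2: Signal before the first violation.** Let $E$ be the event that $(j,t)$ is a violation and there is none at an earlier time. From now on consider only the messages from the first $t-1$ calls. They determine $V_j(t)$.

For a given matrix, the nonzero vectors $y'$ are orthonormal. Their squared coefficients thus sum to $\|P_Yw\|^2$. On $E$, the messages about $v_j$ come from two sources.

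- *Link $j$.* A matrix that was not used after time $t_{j-1}$ has $Y\subseteq V_{j-1}(\min\{t-1,t_{j-1}\})$, so it contributes at most $\theta$. There are at most $t_j-1-t_{j-1}<\theta n_j$ other matrices, and each contributes at most $1$. The total is at most $2\theta n_j$.
- *Link $j+1$.* Each matrix contributes at most $\|P_{V_{j+1}(t-1)}v_{j+1}\|^2\le\theta$. The total is at most $\theta n_{j+1}$.

Hence, on $E$,

$$\sum_{p:\,j(p)=j}\frac{D\alpha_p^2}{\tau_p^2}\le\frac{3\theta D}{49}\le k.\tag{6}$$

**Step 3: Freezing the coefficients.** Round each $\alpha_p$ toward zero to a multiple of $1/D$. There are at most $(2D+1)^{2NT}$ possible tables $a=(a_p)$. Let $E_a$ be the part of $E$ on which the table equals $a$. Only tables satisfying (6) can occur.

Let $\mathbb P_a$ be the law in which the messages are instead $Z_p=a_pv_{j(p)}+\tau_pg_p$. The $\alpha_p$ and $V_j(t)$ remain the same functions of the patterns and messages.

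Put $\nu_p=\sqrt D(\alpha_p-a_p)v_{j(p)}/\tau_p$ and $g'_p=\sqrt D(Z_p-a_pv_{j(p)})/\tau_p$. Under $\mathbb P_a$ the $g_p'$ are independent standard Gaussians, and

$$\Big(\frac{d\mathbb P}{d\mathbb P_a}\Big)^2=\exp\Big(\sum_p\big(\langle2\nu_p,g_p'\rangle-\tfrac12\|2\nu_p\|^2\big)\Big)\cdot\exp\Big(\sum_p\|\nu_p\|^2\Big).$$

The first factor has $\mathbb P_a$-mean one, since $\nu_p$ is determined before $g_p'$ is drawn. On $E_a$, the second factor is at most $\exp(2NT/D)\le e$. The Cauchy–Schwarz inequality gives

$$\mathbb P(E_a)\le\sqrt{e\,\mathbb P_a(E_a)}.\tag{7}$$

**Step 4: The frozen experiment.** Under $\mathbb P_a$, the messages about other patterns are independent of $v_j$ and its messages. By (6), the latter have a sufficient statistic $H\in\mathbb R^{k\times q}$ of the form

$$H_{rb}=\zeta\,\mathbf 1\{b=\pi_r\}+N(0,1),\qquad0\le\zeta\le1,$$

with independent noises. Here $\pi_r$ is the position of the nonzero entry in row $r$ of $v_j$.

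Given the messages, the $\pi_r$ are independent, with probabilities $P_{rb}\propto e^{\zeta H_{rb}}$. The harmonic mean inequality gives

$$\mathbb E\sum_bP_{rb}^2=\mathbb EP_{r\pi_r}\le\mathbb E\big[e^{\zeta H_{r\pi_r}}\big]\cdot\frac{\mathbb E\sum_{b\ne\pi_r}e^{-\zeta H_{rb}}}{(q-1)^2}=\frac{e^{2\zeta^2}}{q-1}\le\frac8q.$$

The posterior mean $\bar v$ of $v_j$ has $\|\bar v\|^2=\frac1k\sum_r\sum_bP_{rb}^2$. This is an average of $k$ independent variables in $[0,1]$. By Hoeffding's inequality, $\|\bar v\|\le3/\sqrt q$ except with probability $e^{-2k/q^2}$.

Now condition on the messages. For a fixed unit vector $y$, the variable $\langle y,v_j-\bar v\rangle$ is a centered sum of independent row contributions whose squared ranges sum to at most $4/k$. It exceeds $1/(2\sqrt q)$ with probability at most $e^{-k/(8q)}$.

The unit sphere of $V_j(t)$ has a $\frac12$-net with at most $5^N$ points. So $\|P_{V_j(t)}(v_j-\bar v)\|\le1/\sqrt q$ except with probability $5^Ne^{-k/(8q)}$.

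When both bounds hold, $\|P_{V_j(t)}v_j\|^2\le16/q=\theta$. Thus $\mathbb P_a(E_a)\le2\cdot5^Ne^{-2k/q^2}$. Summing (7) over $j,t,a$ bounds the probability of a violation by

$$NT\,(2D+1)^{2NT}\sqrt{2e\cdot5^N}\;e^{-k/q^2}.$$

By (4), this is at most $0.05$. $\square$

## Appendix B. Missing Proofs for Section 5

### B.1 Tools

**Fixing the instance.** Treat the output as one more query. With probability at least $0.9$, both $\mathcal E$ and the conclusion of Lemma 2 hold. By averaging, some realization in $\mathcal E$ satisfies the following with probability at least $0.9$ over the algorithm's randomness:

$$\text{if fewer than }t_j\text{ calls were made, then }\ |\langle v_j,\widehat x_j\rangle|\le\beta\|\widehat x_j\|\quad(j\ge2).\tag{8}$$

All arguments below assume $\mathcal E$.

**Rescaling.** Set

$$\Lambda=6q,\qquad\Gamma=\Lambda+2\Lambda^2/\beta,\qquad\gamma=\frac{L}{2\Gamma\sqrt n}.$$

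We construct normalized quadratics $F_i$ with average $F$. In each construction, Lemma 1 and $\|s(y)\|\le\sqrt q\|y\|$ show that the norms of the blocks in any block row of $\nabla^2F_i$ sum to at most $\Lambda\sqrt n$. For $\nabla^2F$ they sum to at most $\Lambda$. These sums also bound the spectral norms.

We then set $f_i(x)=\gamma R^2F_i(x/R)$ and dilate the constraint set by $R$. Hessians are multiplied by $\gamma$, so Assumption 1 holds. Residuals are multiplied by $\gamma R$ and gaps by $\gamma R^2$. Property (8) is unchanged.

In this appendix $R=4\epsilon/(\beta\gamma)$, so $\gamma R^2=\Theta(\sqrt n\,\epsilon^2/L)$. By (2),

$$\text{if }\widehat x\text{ does not fail, then }\widehat x/R\text{ is within }\beta\text{ of a point with normalized residual at most }\beta.\tag{9}$$

### B.2 Proofs of Theorems 3 and 4 (finite-sum)

Take $x_0=0$, all $n_j=n$ and all $\omega_j=1$. Let

$$F_i(x)=\frac52\sum_{j=1}^T\|s(x_j)-\mathbf e\|^2-Q_i(x).$$

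For $z\ge0$, Lemma 1 gives $Q(z)\le|z_1|+(1+\beta)\sum_j|z_j|^2\le\frac12+1.6\sum_j|z_j|^2$. Also $\frac52(t-1)^2-2t^2\ge-10$ for all $t$. Therefore

$$F(0)=\tfrac52T,\qquad F(z)\ge0.4\|z\|^2-11T\quad(z\ge0).\tag{10}$$

**Lemma 7 (Alignment).** Let $z\ge0$, $u_j=\|s(z_j)-\mathbf e\|$ and $u=\max_ju_j$. Suppose that for every $j$,

$$\langle\nabla_jF(z),v_j-z_j\rangle\ge-2\beta(1+u)\|v_j-z_j\|.\tag{11}$$

Then $u\le1$, $\|z_T\|\le2$ and $\langle v_T,z_T\rangle\ge\frac12$.

**Proof.** We have $0\le m_j\le|z_j|\le1+u$ and $|v_j-z_j|\le2+u$. Since $s(v_j)=\mathbf e$, the derivative of the penalty along $v_j-z_j$ is $-5u_j^2$. So (3), (11) and Lemma 1 give

$$5u_j^2+(m_{j-1}+m_{j+1})(1-m_j)\le4\beta(1+u)(2+u),\tag{12}$$

where $m_{T+1}=0$. At an index with $u_j=u$, this implies

$$5u^2\le2(1+u)u+4\beta(1+u)(2+u).$$

If $u>1$, the right side is at most $(4+24\beta)u^2$, a contradiction. Hence $u\le1$ and $\|z_T\|\le2$, and the right side of (12) is at most $24\beta$.

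If $m_{j-1}\ge\frac12$ and $m_j<\frac12$, the left side of (12) would exceed $\frac14$. Since $m_0=1$, induction gives $m_T\ge\frac12$. $\square$

**Proof of Theorem 3.** Take $T=\lfloor\Delta/(15\gamma R^2)\rfloor$, which is at least $2$ by hypothesis. By (10), the initial gap is at most $\Delta$. Choose $k$ to satisfy (4) and $k\ge R^2/U^2$, so that patterns lie in the normalized box.

A point $z$ with normalized residual at most $\beta$ then satisfies (11). If $\widehat x$ does not fail, (9) and Lemma 7 give

$$\langle v_T,\widehat x_T/R\rangle\ge\tfrac12-2\beta,\qquad\|\widehat x_T/R\|\le2+2\beta.\tag{13}$$

This contradicts (8) unless the number of calls is at least $t_T\ge\theta n(T-1)\ge c\sqrt nL\Delta/\epsilon^2$. The dimension is $kqT$. $\square$

**Proof of Theorem 4.** Keep the same $F_i$ and $T$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define $\psi$ by $\psi=0$ on $[0,\infty)$ and $\psi''(t)=\Gamma\gamma\,\chi(-\Gamma\gamma t/\lambda)$. Writing $x^{(a)}$ for the coordinates of $x$, set

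$$f_i(x)=\gamma R^2F_i(x/R)+\sum_{a=1}^d\big(\psi(x^{(a)})-\lambda x^{(a)}\big).$$

Then $\|\nabla^2f_i\|\le\gamma(\Lambda\sqrt n+\Gamma)\le L$. For $p\ge2$, the nonconstant part of $\nabla^pf_i$ is diagonal. Its Frobenius Lipschitz constant is at most $\|\psi^{(p+1)}\|_\infty\le C_p(L/\sqrt n)^p\lambda^{1-p}$.

For $t<0$ we have $\psi'(t)\le\lambda-\Gamma\gamma|t|$. After adding $\lambda\|x\|_1$, the normalized objective is therefore

$$F(x)+\sum_ag(x^{(a)}),$$

where $g$ is convex, $g=0$ on $[0,\infty)$, and $g'(t)\le-\Gamma|t|$ for $t<0$. Below, $z$ denotes the positive part of $x$.

*Initial gap.* We have $\sum_ag(x^{(a)})\ge\frac\Gamma2\|x-z\|^2$ and $\|\nabla F(z)\|\le\Lambda(\|z\|+\sqrt T)$. Expanding $F$ around $z$ and using (10), the normalized objective is at least

$$F(z)-\frac{\|\nabla F(z)\|^2}{2(\Gamma-\Lambda)}\ge F(z)-\frac\beta2(\|z\|^2+T)\ge-12T.$$

So the initial gap is again at most $\Delta$.

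*Stationary points.* Suppose $\|\nabla F(x)+y\|\le\beta$, where $y^{(a)}\in\partial g(x^{(a)})$. Let $\nu=\max_j\|x_j-z_j\|$, and define $u$ from $z$ as in Lemma 7. For every $j$,

$$\|\nabla_jF(z)+y_j\|\le\beta+\Lambda\nu,\qquad\|\nabla_jF(z)\|\le\Lambda(1+u).$$

Hence $\Gamma\nu\le\max_j\|y_j\|\le\Lambda\nu+2\Lambda(1+u)$. By the choice of $\Gamma$, this gives $\Lambda\nu\le\beta(1+u)$.

Moreover $y\le0$, and $y$ vanishes on the support of $z$. So $\langle y_j,v_j-z_j\rangle\le0$, and (11) follows. Lemma 7 now applies to $z$, and it also gives $\nu\le\beta$. Together with (9) this yields (13), and we conclude as for Theorem 3. $\square$

### B.3 Proof of Theorem 5 (online)

**Construction.** Let $T=4S$, and name the blocks in order

$$a_1,b_1,z_1,y_1,\ \dots,\ a_S,b_S,z_S,y_S.$$

The links between $a_l$ and $b_l$ have multiplicity $n$, and all others have multiplicity $1$. The links between $z_l$ and $y_l$ have weight $25$, and all others have weight $1$.

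For a block $u$, let $w(u)=\langle\mathbf e,s(u)\rangle$, and let $m(u)$ be its inner product with the pattern at its position. Put $w(y_0)=m(y_0)=1$.

The polytope is defined by the following constraints. Every block satisfies $u\ge0$, $s(u)=w(u)\mathbf e$ and $w(u)\le1$. In addition,

$$B_l:=\sum_{l'\ge l}\big(w(a_{l'})+w(b_{l'})\big)\le3w(y_{l-1}),\qquad l=1,\dots,S.\tag{14}$$

On this polytope, $0\le m(u)\le\|u\|\le|u|=w(u)\le1$. Take $x_0=0$ and

$$F_i(x)=\sum_{l=1}^Sw(y_l)\big(13+3w(a_l)+3w(b_l)\big)-Q_i(x).$$

Then $F(0)=0$, and $F\ge-30S$ on the polytope. Only the links between $a_l$ and $b_l$ depend on $i$, so every feasible $x$ satisfies

$$\|\nabla F_i(x)-\nabla F(x)\|\le42\sqrt n\,B_1\le126\sqrt n.\tag{15}$$

**Lemma 8.** If a feasible $x$ has normalized residual at most $\beta$, then $m(y_S)\ge0.9$.

**Proof.** Let $\varphi(u)$ be the coefficient of the pattern in (3). Let $p(u)$ be the derivative of the first sum in $F_i$ with respect to $w(u)$. With $m(a_{S+1})=B_{S+1}=0$, their values are as follows.

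| $u$ | $\varphi(u)$ | $p(u)$ |
|---|---|---|
| $a_l$ | $m(y_{l-1})+m(b_l)$ | $3w(y_l)$ |
| $b_l$ | $m(a_l)+m(z_l)$ | $3w(y_l)$ |
| $z_l$ | $m(b_l)+25m(y_l)$ | $0$ |
| $y_l$ | $25m(z_l)+m(a_{l+1})$ | $13+3w(a_l)+3w(b_l)$ |

The weights of the links at any block sum to at most $26$. By Lemma 1 and the residual bound, every feasible direction $(\delta_u)$ satisfies

$$\sum_u\big(\varphi(u)m(\delta_u)-p(u)w(\delta_u)\big)\le27\beta\sum_u|\delta_u|.\tag{16}$$

Call $u$ *on* if $w(u)=1$ and $m(u)\ge0.9$. We derive two rules from (16).

*Rule 1. If $\varphi(u)\ge p(u)+\frac12$, and every constraint (14) with $u$ on its left side is slack, then $u$ is on.* Let $v$ be the pattern of $u$. If $w(u)<1$, the direction $\delta_u=v$ is feasible and violates (16). So $w(u)=1$. The feasible direction $\delta_u=v-u$ then gives $\frac12(1-m(u))\le54\beta$.

*Rule 2. If $u\in\{a_l,b_l\}$ and $p(u)\ge\varphi(u)+\frac12$, then $u=0$.* Indeed, the feasible direction $\delta_u=-u$ gives $\frac12w(u)\le27\beta w(u)$.

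We show by induction on $l$ that $y_l$ is on and $a_l=b_l=0$. By convention $y_0$ is on. Assume the claim for all smaller indices, and suppose for contradiction that $\varphi(z_l)<\frac12$. Then $m(b_l)<\frac12$ and $25m(y_l)<\frac12$.

Setting $y_l$ and all $a_{l'},b_{l'}$ with $l'>l$ to zero preserves feasibility. Apply (16) to this move, and write $w=w(y_l)$. The block $y_l$ contributes at least $13w-\frac12-w$ to the left side. The other blocks contribute at least $-2B_{l+1}\ge-6w$. Hence

$$6w-\tfrac12\le27\beta\cdot4w,$$

and so $w\le0.1$.

It follows that $B_1=\dots=B_l\le2.3$. The corresponding right sides in (14) equal $3$, so all constraints (14) containing $a_l$ or $b_l$ are slack. Also $p(a_l)=p(b_l)\le0.3$. Since $y_{l-1}$ is on, Rule 1 shows that $a_l$ is on, and then that $b_l$ is on. This contradicts $m(b_l)<\frac12$.

Therefore $\varphi(z_l)\ge\frac12$, and $z_l$ is on by Rule 1. Then $\varphi(y_l)\ge22.5$ and $p(y_l)\le19$, so $y_l$ is on. Finally $p(a_l)=p(b_l)=3$, while $\varphi(a_l),\varphi(b_l)\le2$. Rule 2 gives $a_l=b_l=0$. $\square$

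**Choice of parameters.** Take the uniform distribution on

$$n=\max\Big\{1,\Big\lfloor\Big(\frac{\beta\sigma}{504\epsilon}\Big)^2\Big\rfloor\Big\}$$

components, so that $\sqrt n=\Theta(\sigma/\epsilon)$. The noise is zero if $n=1$. Otherwise (15) bounds it after rescaling by $126\sqrt n\cdot4\epsilon/\beta\le\sigma$. Thus Assumption 2 holds.

Let $S=\lfloor\Delta/(30\gamma R^2)\rfloor$, which is at least $1$ by hypothesis. The initial gap is at most $\Delta$. If $\widehat x$ does not fail, then (9) and Lemma 8 give (13). By (8), the number of calls is then at least $t_T\ge\theta nS\ge c\sigma L\Delta/\epsilon^3$. $\square$

## Appendix C. Missing Proofs for Section 6

Let $K\ge2$ be an integer and $r_j=e^{-j/K}$. Then

$$r_{j-1}\le2r_j,\qquad\sum_{j'\ge j}r_{j'}^2\le Kr_j^2.\tag{17}$$

Take all $n_j=n$ and all $\omega_j=1$. Define

$$F_i(x)=\tfrac18\|x\|^2-Q_i(x),\qquad\mathcal X=\{x\ge0:\ s(x_j)=r_j\mathbf e\text{ for all }j\}.$$

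The set $\mathcal X$ is a product of simplices, one for each row. Let $x_0$ be its center. On $\mathcal X$ we have $0\le m_j\le\|x_j\|\le|x_j|=r_j$. Lemma 1 and (17) give $-(1+\beta)K\le F\le K/8$ on $\mathcal X$, and

$$|\langle\xi_j,y\rangle|\le3\beta_1r_j|y|\quad\text{for every block }y.\tag{18}$$

**Lemma 9 (PL inequality).** There is an absolute constant $C_1$ such that every $x\in\mathcal X$ with normalized residual $\varrho$ satisfies $F(x)-\min_{\mathcal X}F\le C_1K\varrho^2$.

**Proof.** *Step 1: Large blocks are aligned.* We claim that

$$\varrho\le\beta r_j\quad\Longrightarrow\quad\varphi_j\ge\tfrac34r_j\ \text{ and }\ r_j-m_j\le16\beta r_j.\tag{19}$$

The hypothesis passes to smaller indices, so we argue by induction, starting from $m_0=r_0$. The induction hypothesis gives $\varphi_j\ge m_{j-1}\ge\frac34r_j$.

The direction $y=r_jv_j-x_j$ is feasible. It has $|y|\le2r_j$ and $\langle x_j,y\rangle\le r_jm_j-m_j^2\le r_j(r_j-m_j)$. By (3) and (18),

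$$-2\beta r_j^2\le\langle\nabla_jF(x),y\rangle\le-\tfrac12r_j(r_j-m_j)+6\beta r_j^2.$$

This proves (19).

*Step 2: Most rows of a minimizer are strict vertices.* Fix a minimizer $x^*$. It has residual zero, so (19) applies to all its blocks.

Call a row of block $j$ *bad* if some entry of $\xi_j(x^*)$ in that row exceeds $r_j/(8\sqrt k)$ in magnitude, and *good* otherwise. By (18) and duality, the squares of the largest magnitudes in the rows sum to at most $9\beta_1^2r_j^2$. Each block therefore has at most $576\beta_1^2k\le k/\sqrt q$ bad rows.

In a good row, the entry of $\nabla_jF(x^*)$ at the position of the pattern is at most $-\frac38r_j/\sqrt k$. All other entries are at least $-\frac18r_j/\sqrt k$. By optimality, $x_j^*$ agrees with $r_jv_j$ on every good row.

Let $\delta=x-x^*$. Split $\delta_j=\delta_j'+\delta_j''$ into its good and bad rows, and put $\nu_j=-\langle v_j,\delta_j'\rangle\in[0,r_j-m_j]$. In each good row, $x$ moves mass at most $r_j/\sqrt k$ away from the pattern. These masses sum to $\sqrt k\,\nu_j$. Hence

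$$|\delta_j'|^2\le4r_j\nu_j,\qquad\langle\nabla_jF(x^*),\delta_j\rangle\ge\tfrac14r_j\nu_j.\tag{20}$$

In the second bound, the bad rows contribute nonnegatively by optimality of $x^*$.

*Step 3: An error bound.* The part of $v_j$ in bad rows has squared norm at most $q^{-1/2}\le\beta$. Thus

$$\langle v_j,\delta_j\rangle^2\le2\nu_j^2+2\beta\|\delta_j\|^2.$$

Put $A_j=|\delta_j'|+\|\delta_j''\|$. The vector $\delta_j''$ has at most $\sqrt q\,k$ nonzero entries. So (5), (20) and item 3 of Lemma 1 give

$$|\delta_j^\top W_j\delta_{j-1}|\le\beta A_jA_{j-1},\qquad A_j^2\le8r_j\nu_j+2\|\delta_j\|^2.$$

Consequently,

$$\delta^\top\nabla^2F\,\delta\ \ge\ \tfrac14\|\delta\|^2-2\sum_j\big(\langle v_j,\delta_j\rangle^2+\beta A_j^2\big)\ \ge\ \tfrac18\|\delta\|^2-\sum_j\big(4\nu_j^2+16\beta r_j\nu_j\big).$$

Since $\nabla F(x)=\nabla F(x^*)+\nabla^2F\,\delta$, adding (20) yields

$$\varrho\|\delta\|\ge\langle\nabla F(x),\delta\rangle\ge\tfrac18\|\delta\|^2+\sum_j\nu_j\big(\tfrac14r_j-16\beta r_j-4\nu_j\big).$$

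By (19), the summands with $r_j\ge\varrho/\beta$ are nonnegative. Every other summand is at least $-4r_j^2$, and by (17) these total at least $-4K\varrho^2/\beta^2$. It follows that $\|\delta\|^2\le CK\varrho^2$. Finally,

$$F(x)-F(x^*)\le\langle\nabla F(x),\delta\rangle+\tfrac\Lambda2\|\delta\|^2\le C_1K\varrho^2.\qquad\square$$

**Proof of Theorem 6.** Use the rescaling of Appendix B.1, now with

$$K=\Big\lfloor\frac{\gamma}{2C_1\mu}\Big\rfloor,\qquad R^2=\frac{\Delta}{2K\gamma},\qquad J=\Big\lfloor\frac K2\log\frac{\Delta}{60\epsilon}\Big\rfloor,\qquad T=J+K.$$

The hypotheses give $K,J\ge2$ and $K=\Theta(\kappa/\sqrt n)$. The initial gap is at most $2K\gamma R^2=\Delta$. Lemma 9 gives Assumption 3, because $\gamma/(C_1K)\ge2\mu$.

Suppose fewer than $t_J$ calls are made and (8) holds. An infeasible output fails, so assume $x=\widehat x/R\in\mathcal X$. By (8), $m_j\le\beta r_j$ for all $j\ge J$.

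Let $x'$ be obtained from $x$ by replacing each block $j\ge J$ with $r_jv_j$. Put $\Sigma=\sum_{j=J+1}^Tr_jr_{j-1}$. Passing from $x$ to $x'$ has three effects:

- The links $j>J$ decrease $F$ by at least $(1-\beta^2-2\beta)\Sigma$.
- Link $J$ increases $F$ by at most $2\beta r_Jr_{J-1}\le8\beta\Sigma$.
- The squared norm increases $F$ by at most $\frac18\sum_{j=J}^Tr_j^2\le\frac38\Sigma$.

Thus $F(x)-F(x')\ge\Sigma/2\ge Kr_T^2/2$. After rescaling,

$$\Phi(\widehat x)-\Phi^*\ge\frac\Delta4\,e^{-2-2J/K}\ge2\epsilon.$$

So the output fails. Since $t_J\ge\theta n(J-1)\ge c\sqrt n\,\kappa\log(\Delta/\epsilon)$, the theorem follows. $\square$
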